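# The Monte Carlo Cost of Uncertainty Quantification for Strongly Convex Functions in the Fourier and Legendre Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many gradient evaluations are needed to compute the minimiser $x^*(\theta)$ of a smooth, strongly convex function when the parameter $\theta$ is sampled by Monte Carlo. The chaos expansion of $x^*$ has truncation error $O(m^{-p})$, and no other regularity in $\theta$ is assumed. We prove matching upper and lower bounds for the Fourier and Legendre bases on a cube, provided the dimension of $x$ exceeds a polynomial in the condition number $\kappa$. If gradients are exact and each sample is used at a single point $x$, the worst-case cost of a small error $\delta$ has order $\Phi_p(\kappa)\delta^{-q/p}$, with $q=1$ (Fourier) or $q=2$ (Legendre). The factor $\Phi_p(\kappa)$ is $\kappa$ for $p>1/2$, $\kappa\log^2(2\kappa)$ for $p=1/2$, and $\kappa^{1/(2p)}$ for $p<1/2$. Hence no such method, including the accelerated method of McMeel and Parpas, has a worst-case cost sublinear in $\kappa$. We also determine the effect of gradient noise, and show that $K$ exact gradients per sample replace $\kappa$ by $1+\kappa/K^2$ in the number of samples.

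## 1. Introduction

We study the family of problems
$$x^*(\theta)=\arg\min_{x\in\mathbb R^n}f(x,\theta),\qquad f(x,\theta)=\mathbb E_v F(x,\theta,v),\tag{1.1}$$
in which $\theta\in\Theta\subset\mathbb R^d$ has law $\pi$ and $v$ is noise. Each $f(\cdot,\theta)$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\kappa=L/\mu$. The task is to recover the function $x^*$ to accuracy $\delta$ in $L^2_\pi$.

McMeel and Parpas [10] expand $x^*$ in an orthonormal basis $B_0,B_1,\dots$ and run gradient methods on a growing set of coefficients. Suppose that $m$ coefficients leave an error of at most $Am^{-p}$, and that $Q_m=\sup_\theta\sum_{i<m}B_i(\theta)^2=O(m^q)$. With exact gradients, their gradient descent uses
$$O\big(\kappa^{1+3q/(2p)}(A/\delta)^{q/p}\big)\tag{1.2}$$
evaluations [10, Corollary 4.6]. With additive noise the dependence on $\delta$ becomes $\delta^{-2-q/p}$. Their analysis of the accelerated method gives no better count, although in their experiments it saves a factor of about $\kappa^{0.4}$ over the method of [5]. This leaves open whether a better analysis, or a better method, could bring the dependence on $\kappa$ down to $\sqrt\kappa$.

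We show that under their assumptions and sampling scheme it cannot. The correct dependence is $\Phi_p(\kappa)$, where for $t\ge1$
$$\Phi_p(t)=\begin{cases}t,&p>1/2,\\ t\log^2(2t),&p=1/2,\\ t^{1/(2p)},&p<1/2.\end{cases}$$
All three cases arise at ordinary levels of smoothness.

**Example 1.1.** A periodic $x^*$ with one square-integrable derivative has $p=1/d$ in the Fourier basis. Over all problems with this decay of the truncation error, and for large $n$, the optimal cost grows like $\kappa$ for one uncertain parameter, $\kappa\log^2\kappa$ for two, and $\kappa^{d/2}$ for $d\ge3$. The bound (1.2) gives $\kappa^{1+3d/2}$.

### 1.1. Our Contributions

Our main result is Theorem 5.4. It concerns the Fourier ($q=1$) and Legendre ($q=2$) bases on $[-1,1]^d$, independent samples from $\pi$, small $\delta/A$, and $n$ at least a polynomial in $\kappa$. All constants depend only on $p$ and $d$.

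- *The cost of Monte Carlo gradient methods.* Let $V$ and $V_G$ be the additive and multiplicative noise levels in (2.1). Among methods that use each sample of $\theta$ at one point $x$, the optimal worst-case number of evaluations has order
$$\Phi_p(\kappa)\Big[V_G\Big(\frac A\delta\Big)^{q/p}+\frac{V}{\mu L\delta^2}\Big(\frac A\delta\Big)^{1/p}\Big].$$
The lower bound allows randomisation and arbitrary updates. The exponent of $\delta$ in (1.2) is therefore optimal, while the exponent of $\kappa$ is not.

- *How much reuse acceleration needs.* With at most $K$ exact evaluations per sample, the optimal number of samples $N$ has order $\Phi_p(1+\kappa/K^2)(A/\delta)^{q/p}$. The budget $KN$ falls to order $\sqrt\kappa(A/\delta)^{q/p}$ only when $K$ has order $\sqrt\kappa$.

- *An optimal algorithm.* Both rates are attained by a stochastic gradient method that carries extra coefficients with smaller step sizes. For any basis with $Q_m=O(m^q)$, it reduces the power of $\kappa$ in (1.2) to $\Phi_{p/q}(\kappa)$ (Theorem 3.4).

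### 1.2. Previous Work

Chaos expansions with a growing basis were analysed asymptotically in [4]. Dong, Grigas and Gupta [5] gave non-asymptotic bounds in a fixed basis. The work nearest to ours is [10], whose model we adopt. It notes that an iterate cannot beat its own truncation error, but gives no lower bound on the number of evaluations.

Obstacles to acceleration are known in other sampled problems. They appear under interpolation with merely convex sample losses [18], and in Gaussian variational inference [14]. Fresh and reused samples are compared for federated optimisation in [13]. Mou, Pananjady and Wainwright [11] use a birthday argument to show that the Galerkin approximation factor is unavoidable for sampled linear fixed-point equations. These results do not give the joint dependence on conditioning and smoothness in (1.1), where every sampled function is itself strongly convex.

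Several of our tools are borrowed. Step sizes that depend on the coefficient appear in [19], and restarts on growing spaces in [8]. Local solves serve as search directions in [13]. A threshold at $p=1/2$ also arises from chaining in online regression [15]. Lemma 4.1 adapts the resisting function of Nemirovski and Yudin [12], smoothed as in [7] and randomly rotated as in [17]. Lemma 4.2 is an elementary subcriticality estimate for parking on trees [1, 9]. Masking gradients by a Bernoulli variable follows [2, 13, 18]. What is new is the arrangement of the hidden directions in a tree over the parameter space, together with the solution built from them.

### 1.3. Outline

Section 2 defines the problems and methods, and Section 3 proves the upper bound. Section 4 prepares two ingredients for the lower bound, which is proved in Section 5. Routine estimates are deferred to the appendices.

## 2. Preliminaries

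We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\pi$ for the norm of $L^2_\pi(\Theta;\mathbb R^n)$. The space $L^2_{\pi,m}$ consists of the sums $\sum_{i<m}u_iB_i$ with $u_i\in\mathbb R^n$. Its orthogonal projection is $P_m$, and $R_m=\mathrm{Id}-P_m$.

**Definition 2.1 (Problem class).** Fix $A,p>0$, $0<\mu\le L$, $V\ge0$ and $V_G\ge1$. A measurable problem (1.1) is *admissible* if the following hold.

- Every $f(\cdot,\theta)$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $f(x^*(\theta),\theta)$ is integrable.
- $\|x^*\|_\pi\le A$, and $\|R_mx^*\|_\pi\le Am^{-p}$ for all $m\ge1$.
- For all $x$ and $\theta$,
$$\mathbb E_v\nabla F=\nabla f,\qquad \mathbb E_v\|\nabla F\|^2\le V+V_G\|\nabla f\|^2.\tag{2.1}$$

The problem is *exact* if $F=f$, and we then take $V=0$ and $V_G=1$.

**Definition 2.2 (Methods).** A method fixes $N$ and is then shown independent samples $\theta_1,\dots,\theta_N\sim\pi$. It knows the constants of Definition 2.1, may randomise, and may use the samples adaptively in any order. It returns any $\hat x\in L^2_\pi$.

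- A *single-point method* also fixes positive integers $w_1,\dots,w_N$ before seeing the samples. For each $j$ it chooses one $x$, and receives $F(x,\theta_j,v)$ and $\nabla F(x,\theta_j,v)$ for $w_j$ independent draws of $v$. Its cost is $W=\sum_jw_j$.
- A *$K$-point method* applies to exact problems. For each $j$ it evaluates $f(\cdot,\theta_j)$ and its gradient at no more than $K$ points.

Both algorithms of [10], with their Monte Carlo gradient estimate, are single-point methods. Let $W^*(\delta)$ be the least cost of a single-point method with $\mathbb E\|\hat x-x^*\|_\pi\le\delta$ on every admissible problem. Let $N^*(\delta,K)$ be the least $N$ for which a $K$-point method achieves this on every exact admissible problem. Throughout,
$$\tau=1+4\kappa/K^2 .$$

For the *Fourier* and *Legendre* bases, $\pi$ is uniform on $[-1,1]^d$. The $B_i$ are normalised tensor products of real trigonometric functions of period two, or of Legendre polynomials. They are ordered by total degree, so the degree of $B_i$ has order $i^{1/d}$. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $p$ and $d$.

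## 3. Algorithm Formulation

This section allows any $\pi$ and any orthonormal basis satisfying the following condition. We write $\|x\|_{S}=\|x1_S\|_\pi$.

**Assumption 3.1.** There are $B,q,\omega\ge1$ and sets $\Theta_m\subset\Theta$ such that, for all $m\ge1$ and $j\ge0$,
$$\|x\|_\pi^2\le2\|x\|_{\Theta_m}^2\quad(x\in L^2_{\pi,m}),\qquad \sup_{\theta\in\Theta_m}\sum_{i<2^jm}B_i(\theta)^2\le Bm^q2^{\omega j}.$$

If $Q_m\le Bm^q$, this holds with $\Theta_m=\Theta$ and $\omega=q$. For the Legendre basis we gain by discarding a thin boundary layer.

**Lemma 3.2.** *The Fourier basis satisfies Assumption 3.1 with $(q,\omega)=(1,1)$, and the Legendre basis with $(q,\omega)=(2,1)$. In both cases $B$ depends only on $d$.*

Our search direction is the displacement made by $K$ accelerated steps at a fixed $\theta$.

**Lemma 3.3.** *From $K$ evaluations of $\nabla f(\cdot,\theta)$ one can compute $G=G_K(x,\theta)$ with*
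$$2\langle G,x-x^*(\theta)\rangle\ge\|G\|^2+\|x-x^*(\theta)\|^2/\tau .$$
*For $K=1$ we have $G=\nabla f(x,\theta)/(L+\mu)$.*

Both lemmas are proved in Appendix A. For exact problems we use $G'=G_K$. For noisy problems we take $K=1$ and $G'=\nabla F/(L+\mu)$. In either case
$$\mathbb E_vG'=G,\qquad\mathbb E_v\|G'\|^2\le V_G\|G\|^2+V/L^2.$$
Define $a_m=Am^{-p}$ and
$$J=\Big\lceil\frac{\log_2\tau}{2p}\Big\rceil,\quad \sigma=\sum_{j=0}^J2^{j(\omega/2-p)},\quad M_m=V_GBm^q+\frac{\tau Vm}{L^2a_m^2},\quad T_m=\lceil40\cdot4^p\tau\sigma^2M_m\rceil .$$

**Algorithm 1.** For $m=1,2,4,\dots$, carry out the following stage.

1. Let $x^1$ be the output of the previous stage, or $0$ if $m=1$. Write the iterates as $x^k=\sum_{i<2^Jm}u_i^kB_i$.
2. Put the index $i$ in block $j$, where $j\ge0$ is least with $i<2^jm$. Set $\gamma_i=2^{-j(p+\omega/2)}/(2\sigma M_m)$.
3. For $k=1,\dots,T_m$, take a new sample $\theta_k$ and set
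$$u^{k+1}_i=u_i^k-\gamma_i1_{\Theta_m}(\theta_k)B_i(\theta_k)\,G'(x^k(\theta_k),\theta_k).$$
4. Let $\bar x$ be the average of $x^1,\dots,x^{T_m}$. Output the $\hat x_m\in L^2_{\pi,m}$ nearest to $\bar x$ in $\|\cdot\|_{\Theta_m}$.

### 3.1. Convergence and total cost

**Theorem 3.4.** *Under Assumption 3.1, Algorithm 1 satisfies $\mathbb E\|\hat x_m-x^*\|_\pi^2\le20a_m^2$ on every admissible problem. For $\delta\le A$ it reaches accuracy $\delta$ with at most*
$$C\,\Phi_{p/\omega}(\tau)\Big[V_GB\Big(\frac A\delta\Big)^{q/p}+\frac V{\mu L\delta^2}\Big(\frac A\delta\Big)^{1/p}\Big]$$
*samples, each used for at most $K$ evaluations. Here $C$ depends only on $p,q,\omega$.*

*Proof.* Fix a stage. By induction, or by $\|x^*\|_\pi\le A$ when $m=1$, we have $x^1\in L^2_{\pi,m}$ and $\mathbb E\|x^1-x^*\|_\pi^2\le20\cdot4^pa_m^2$. Let $u^*_i$ be the coefficients of $x^*$, and put
$$D_k=\sum_{i<2^Jm}\|u_i^k-u_i^*\|^2/\gamma_i .$$
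The initial squared error in block $j\ge1$ is at most $\|R_{2^{j-1}m}x^*\|_\pi^2\le4^pa_m^22^{-2pj}$. Hence
$$\mathbb ED_1\le40\cdot4^p\sigma^2M_ma_m^2\le T_ma_m^2/\tau .$$

Let $\Sigma=\sum_i\gamma_iB_i^2$. Assumption 3.1 gives $V_G\Sigma\le1/2$ on $\Theta_m$. Since $\omega\ge1$, we also have $\int\Sigma\,d\pi=\sum_i\gamma_i\le m/(2M_m)$.

For $\theta_k\in\Theta_m$, let $\varepsilon$ and $r$ be the values of $x^k-x^*$ and $R_{2^Jm}x^*$ at $\theta_k$. Lemma 3.3 and $-2\langle G,r\rangle\le\frac12\|G\|^2+2\|r\|^2$ give
$$\begin{aligned}\mathbb E_vD_{k+1}-D_k&=-2\langle G,\varepsilon+r\rangle+\Sigma(\theta_k)\,\mathbb E_v\|G'\|^2\\&\le-\|\varepsilon\|^2/\tau+2\|r\|^2+\Sigma(\theta_k)V/L^2 .\end{aligned}$$
For other $\theta_k$ the iterate does not move. By the choices of $J$ and $M_m$, the last two terms have means at most $2a_m^2/\tau$ and $a_m^2/(2\tau)$. Summing over $k$ and using convexity,
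$$\mathbb E\|\bar x-x^*\|_{\Theta_m}^2\le\tfrac72a_m^2 .$$
Step 4 is an orthogonal projection that fixes $P_mx^*$. Therefore
$$\|\hat x_m-x^*\|_\pi^2\le2\|\bar x-P_mx^*\|_{\Theta_m}^2+a_m^2\le4\|\bar x-x^*\|_{\Theta_m}^2+5a_m^2 .$$
The right side has mean at most $19a_m^2$, which closes the induction.

Stop at the first stage with $\sqrt{20}\,a_m\le\delta$. Since $M_{2m}\ge2M_m$, the total number of samples is at most $C\tau\sigma^2M_m$. The quantity $\sigma^2$ is $O(1)$, $O(\log^2(2\tau))$ or $O(\tau^{\omega/(2p)-1})$ according as $p$ is above, equal to or below $\omega/2$. Thus $\tau\sigma^2\le C\Phi_{p/\omega}(\tau)$. Finally, $\tau/L^2\le5/(\mu L)$. ∎

## 4. Two Ingredients of the Lower Bound

### 4.1. Hiding a minimiser

We first build a function that conceals its minimiser until a list of directions, which we call *keys*, has been found.

Let $\Lambda=\kappa-1>0$. For a finite $1$-strongly convex $g$, define the scaled Moreau envelope
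$$\mathcal M[g](x)=L\min_y\big\{g(y)/\Lambda+\tfrac12\|x-y\|^2\big\}.$$
We use its standard properties [3, Chapters 5 and 6]. The minimising $y$, called the proximal point, is characterised by $\Lambda(x-y)\in\partial g(y)$. The gradient of $\mathcal M[g]$ is $L(x-y)$ and is $L$-Lipschitz. The envelope is strongly convex with constant $L/(\Lambda+1)=\mu$.

We also use a comparison principle, which is immediate from the definition. If $g\ge g'$, with equality at the proximal point of $g'$ for $x$, then the two envelopes have the same value and gradient at $x$.

Let $\|z\|\le1$, let $\xi_1,\dots,\xi_r$ be orthonormal, and suppose that
$$0<\alpha_i\le\langle z,\xi_i\rangle,\qquad27\sum_i\alpha_i^{-2}\le\Lambda.\tag{4.1}$$
Put $\beta_i=3/\alpha_i$ and $o_i=(2\beta_i^2+3\sum_{l>i}\beta_l^2)/\Lambda$. Then $3\le\beta_i\le\sqrt{\Lambda/3}$ and $0<o_i\le1$, and in particular $\Lambda\ge27$. Define
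$$g_*(y)=\tfrac12\|y-z\|^2,\qquad g_0(y)=2\|y\|^2-2,\qquad g_i(y)=\|y\|^2+1+o_i-\beta_i\langle\xi_i,y\rangle ,$$
and let $g$ be the maximum of these $r+2$ functions.

For nonempty $I\subset\{1,\dots,r\}$, let $g^I$ be the same maximum after deleting $g_*$ and all $g_i$ with $i\in I\setminus\{\min I\}$. For given $\alpha_i$, the function $g^I$ involves neither $z$ nor the deleted keys.

**Lemma 4.1.** *Under (4.1), the following hold.*

*(a) $\mathcal M[g]$ has minimiser $z$ and minimum $0$.*

*(b) Suppose that $\|x\|\ge2\sqrt\Lambda$, or that $|\langle x,\xi_i\rangle|\le1/\Lambda$ for all $i\in I$. Then $\mathcal M[g]$ and $\mathcal M[g^I]$ have the same value and gradient at $x$.*

*(c) $\|\nabla\mathcal M[g]-\nabla\mathcal M[g_0]\|\le17\sqrt{\mu L}$ everywhere.*

*Proof.* We have $g\ge g_*\ge0$, while $g_0(z)\le0$ and $g_i(z)\le3-\beta_i\alpha_i=0$. This proves (a). Note also that $g_*(y)\le\|y\|^2+1$ for all $y$.

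Suppose $\|x\|\ge2\sqrt\Lambda$. The proximal point of $g_0$ is $y=\Lambda x/(\Lambda+4)$, and $\|y\|\ge\sqrt\Lambda$. Hence $g_0(y)\ge g_*(y)$, and
$$g_0(y)-g_i(y)\ge\|y\|(\|y\|-\beta_i)-4\ge(1-3^{-1/2})\Lambda-4>0 .$$
By comparison, the envelopes of $g$, $g^I$ and $g_0$ have the same value and gradient at $x$. This proves (b) and (c) for such $x$.

For the other case of (b), let $y$ be the proximal point of $g^I$. The subdifferential of a maximum is the convex hull of the active gradients. So, for some convex weights $\lambda_i$,
$$(\Lambda+2+2\lambda_0)y=\Lambda x+\sum_{i\ge1}\lambda_i\beta_i\xi_i .$$
It follows that $-\beta_i/\Lambda\le\langle y,\xi_i\rangle\le2\beta_i/\Lambda$ for $i\in I$. With $i_0=\min I$ and $i\in I\setminus\{i_0\}$, we obtain
$$g_{i_0}(y)\ge\|y\|^2+1+\frac3\Lambda\sum_{l>i_0}\beta_l^2,\qquad g_i(y)\le\|y\|^2+1+\frac3\Lambda\sum_{l\ge i}\beta_l^2 .$$
Thus $g_{i_0}(y)$ dominates every deleted function, including $g_*$. Comparison gives (b).

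Finally let $\|x\|<2\sqrt\Lambda$. Each of the $r+2$ functions has a gradient of norm at most $8\sqrt\Lambda$ at $x$. Monotonicity of the subdifferential gives $\Lambda\|x-y\|\le8\sqrt\Lambda$ for the proximal points of both $g$ and $g_0$. The difference in (c) is then at most $16L/\sqrt\Lambda\le17\sqrt{\mu L}$. ∎

### 4.2. Parking on a tree

Samples that happen to lie close together will share keys, and a method can exploit this. Arranging the keys in a tree limits how far such coincidences can carry it.

Take a complete $b$-ary tree of depth $H$, with $K$ ordered keys at each node. Each of $N$ independent samples either lands at a leaf or misses the tree. A sample that lands may make up to $K$ *requests*. A request reveals the first unrevealed key on the path from its leaf up to the root.

**Lemma 4.2.** *Let $\lambda=2^{-b-4}$, and suppose each sample lands at each given leaf with probability at most $\lambda/N$. With probability at least $3/4$, the samples have both of the following properties.*

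*(a) At most $b^H/2$ of them land.*

*(b) In whatever order the requests are made, each finds an unrevealed key.*

*Proof.* By Markov's inequality, (a) fails with probability at most $2\lambda$.

Suppose (b) fails, and stop at the first failing request. Call a node *full* if all its keys have been revealed. Let $\mathcal S$ consist of the full nodes whose ancestors are all full. This is a rooted subtree, and it contains the path of the failing request.

Each of the $K|\mathcal S|$ keys in $\mathcal S$ was revealed by a different request. That request passed only full nodes on its way up, so its leaf lies in $\mathcal S$. Counting the failing request too, at least $|\mathcal S|+1$ samples landed at leaves in $\mathcal S$.

There are at most $2^{bt}$ rooted subtrees with $t$ nodes, since such a subtree is determined by listing the children of each node in breadth-first order. So (b) fails with probability at most
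$$\sum_{t\ge1}2^{bt}\binom N{t+1}\Big(\frac{t\lambda}N\Big)^{t+1}\le\sum_{t\ge1}2^{bt}(e\lambda)^{t+1}\le\lambda .$$
The result follows from $3\lambda\le1/4$. ∎

## 5. The Lower Bound

From now on the basis is Fourier or Legendre.

### 5.1. The hard problems

Let $b=2^d$. We use the tree whose nodes at depth $h\le H$ are the dyadic subcubes of $[0,1)^d$ of side $2^{-h}$. All keys in the tree are orthonormal. For a node $\mathsf c$, let $s_{\mathsf c}$ be its centre and $\bar\xi_{\mathsf c}$ the sum of its keys divided by $\sqrt K$.

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. With $\bar p=\min\{p,1/2\}$, define $z=\sum_{j=0}^Hz_j$, where
$$z_j(s)=c_0\,b^{j(1/2-p)}\sum_{h=j}^Hb^{-h/2-\bar p(H-h)/2}\sum_{\operatorname{depth}(\mathsf c)=h}\psi\big(2^j(s-s_{\mathsf c})\big)\,\bar\xi_{\mathsf c}.\tag{5.1}$$
Each key contributes to $z$ over the whole cube. On its own node, at depth $h$, its contribution is amplified by
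$$S_h=\sum_{j=0}^hb^{j(1/2-p)} .$$
This sum is bounded for $p>1/2$, linear in $h$ for $p=1/2$, and exponential for $p<1/2$. It is the source of the three cases of $\Phi_p$.

**Lemma 5.1.** *There are $c_0>0$ and $C_1\ge1$, depending only on $p,d$, such that for $s\in[0,1)^d$:*

*(a) $\|z(s)\|\le1$, and $\|\partial^\iota z_j(s)\|\le C_\iota2^{j|\iota|}b^{-pj}$ for each multi-index $\iota$, with $C_\iota$ depending only on $\iota,p,d$.*

*(b) If $\xi$ is a key of the depth $h$ node containing $s$, then $\langle z(s),\xi\rangle=\alpha_h$. The numbers $\alpha_h>0$ do not depend on $s$ or on the keys, and*
$$27K\sum_{h=0}^H\alpha_h^{-2}\le C_1K^2b^H/S_H^2 .$$

*(c) Every key $\xi$ of every leaf satisfies $\langle z(s),\xi\rangle\ge c_0(Kb^H)^{-1/2}$.*

The proof, a direct calculation, is in Appendix B.

*The depth.* If $\kappa-1\ge C_1K^2$, let $H$ be the largest integer with
$$C_1K^2b^H/S_H^2\le\kappa-1.\tag{5.2}$$
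The keys on the path above $s$ then satisfy (4.1) for $z(s)$. Otherwise we are in the *quadratic case*. We then take $H=0$ and a single key, using (5.1) with $K=1$.

*The cells.* For an integer $\nu\ge1$ we place cubes, called *cells*, in $\Theta$ in one of two ways.

- The *grid* layout tiles $[0,1)^d$ with cubes of side $1/\nu$. We set $q'=1$.
- The *corner* layout, used only for the Legendre basis, has the single cell $[1-\nu^{-2},1)^d$. We set $q'=2$.

Each cell has probability $\pi_0=2^{-d}\nu^{-q'd}$. Let $n_c$ be the number of cells, and put
$$\Delta=c_1A\nu^{-pd},\qquad a=\Delta/\sqrt{n_c\pi_0}.$$
Each cell has its own tree. Its keys form a uniformly random orthonormal system in $\mathbb R^n$, independently of the other cells.

*The objective.* Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that is positive exactly on $(0,1)^d$. For $\theta$ in a cell, let $s\in[0,1)^d$ be its rescaled position, and set
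$$\varrho=a\chi(s),\qquad x^*(\theta)=\varrho\,z(s),\qquad f(x,\theta)=\varrho^2\mathcal M[g](x/\varrho).$$
Here $g$ is built from $z(s)$, the numbers $\alpha_h$, and the keys on the path above $s$, listed from leaf to root. Outside the cells we set $\varrho=0$ and $x^*=0$. Wherever $\varrho=0$, and everywhere in the quadratic case, we use $f=\frac\mu2\|x-x^*(\theta)\|^2$ instead.

**Lemma 5.2.** *We have $b^H\ge c\,\Phi_p(\tau)$, and the number $Z$ of keys in a cell is at most $C\kappa^C$. If $c_1=c_1(p,d)$ is small enough, every realisation of $f$ is an exact admissible problem with solution $x^*$.*

The proof is in Appendix B. It controls the truncation error through the differential operator whose eigenfunctions are the $B_i$.

### 5.2. Fixed Resolution Analysis

**Proposition 5.3.** *Let $n\ge Z+16Z^2\kappa^3$ and $N\le N_0:=\lambda b^H/\pi_0$. Every $K$-point method with $N$ samples satisfies*
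$$\mathbb E\|\hat x-x^*\|_\pi\ge c_2A\nu^{-pd},$$
*where the expectation includes the keys and $c_2>0$ depends only on $p,d$.*

*Proof.* Fix a cell. Each of its leaves has probability $\pi_0b^{-H}\le\lambda/N$. So, with probability at least $3/4$, the samples satisfy both conclusions of Lemma 4.2. Condition on such samples, on the random seed of the method, and on the keys of the other cells.

*A simulated run.* Treat each evaluation at a sample in this cell as a request. Let $I$ index the unrevealed keys on its path, which is a nonempty set by Lemma 4.2(b). Reveal the first of them, and answer with $g^I$ in place of $g$. Answer all other evaluations truthfully. In the quadratic case no sample lies in the cell, by Lemma 4.2(a), and the simulated run is the real one.

The simulated history is determined by the keys revealed so far, and so is the choice of the next key to reveal. By induction, given the revealed keys, the others form a uniformly random orthonormal system in their orthogonal complement.

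*The two runs usually agree.* Consider a simulated query $x$ with $\|x/\varrho\|<2\sqrt\Lambda$, and a key $\xi$ not yet revealed. Conditionally on the history,
$$\mathbb E\langle x/\varrho,\xi\rangle^2\le4\Lambda/(n-Z).$$
There are at most $Z$ queries in the cell and $Z$ keys. By Markov's inequality, some such inner product exceeds $1/\Lambda$ in modulus with probability at most $4Z^2\Lambda^3/(n-Z)\le1/4$. Outside this event, Lemma 4.1(b) shows by induction that the real and simulated runs coincide.

*The simulated run is inaccurate.* At its end, change the signs of all unrevealed keys. This preserves their conditional law and the output. At least $b^H/2$ leaves contain no sample, so none of their keys was revealed. By Lemma 5.1(c), the sign change moves $z(s)$ by at least $\sqrt2c_0$ for every $s$.

It therefore moves $x^*$ by at least $2c_3\Delta/\sqrt{n_c}$ in the $\pi$-norm on the cell, where $c_3=c_0\|\chi\|_{L^2}/\sqrt2$. The output is at distance at least $c_3\Delta/\sqrt{n_c}$ from one of the two solutions. So the simulated error on the cell is at least this large with conditional probability at least $1/2$.

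The real error on the cell is consequently at least $c_3\Delta/\sqrt{n_c}$ with probability at least $\frac34(\frac12-\frac14)=\frac3{16}$. Let $Y\in[0,1]$ be the fraction of cells where this happens. Then
$$\mathbb E\|\hat x-x^*\|_\pi\ge c_3\Delta\,\mathbb E\sqrt Y\ge c_3\Delta\,\mathbb EY\ge\tfrac3{16}c_3\Delta .\qquad∎$$

### 5.3. The optimal total cost

**Theorem 5.4.** *Take the Fourier basis with $q=1$ or the Legendre basis with $q=2$, and let $p>0$. There are $c,C>0$, depending only on $p,d$, such that whenever $0<\delta\le cA$ and $n\ge C\kappa^C$,*
$$W^*(\delta)\asymp\Phi_p(\kappa)\Big[V_G\Big(\frac A\delta\Big)^{q/p}+\frac V{\mu L\delta^2}\Big(\frac A\delta\Big)^{1/p}\Big],\tag{5.3}$$
*and, for every $K\ge1$,*
$$N^*(\delta,K)\asymp\Phi_p\Big(1+\frac\kappa{K^2}\Big)\Big(\frac A\delta\Big)^{q/p}.\tag{5.4}$$
*The upper bounds hold for every $n$.*

*Proof.* Changing the argument of $\Phi_p$ by a constant factor changes its value by at most a constant factor. The upper bounds therefore follow from Theorem 3.4 and Lemma 3.2.

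For the lower bounds, Lemma 5.2 shows that $n$ is large enough for Proposition 5.3. Let $\nu$ be the largest integer with $c_2A\nu^{-pd}\ge4\delta$. Then $\nu^d\asymp(A/\delta)^{1/p}$ and $\Delta\asymp\delta$, and
$$N_0\ge c\,\Phi_p(\tau)(A/\delta)^{q'/p}.$$
A $K$-point method with $N\le N_0$ has expected error at least $4\delta$ on average over the keys, and so fails on some admissible problem. The layout with $q'=q$ gives (5.4).

For (5.3), take $K=1$. Let $f_0$ be a function that does not depend on the keys, let $v$ be Bernoulli with mean $\epsilon$, and define
$$F=f_0+\frac v\epsilon(f-f_0).$$
Then $F$ and $\nabla F$ are unbiased, and
$$\mathbb E_v\|\nabla F\|^2=\|\nabla f\|^2+(\epsilon^{-1}-1)\|\nabla f-\nabla f_0\|^2 .$$

Consider a single-point method of cost $W\le N_0/(2\epsilon)$, and draw all values of $v$ in advance. Call a sample *active* if one of its draws equals $1$. The expected number of active samples is at most $\epsilon W$, so with probability at least $1/2$ there are at most $N_0$.

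Answers at the other samples do not depend on the keys. Given the draws, the method is therefore a $1$-point method on the active samples, with the other samples forming part of its random seed. By Proposition 5.3 its expected error is at least $2\delta$. Hence $W^*(\delta)\ge N_0/(2\epsilon)$ whenever $F$ satisfies (2.1). We make two choices for which it does.

First, take $f_0=0$, $\epsilon=1/V_G$ and $q'=q$. This gives the first term of (5.3).

Second, take the grid layout, in which $a=2^{d/2}\Delta\asymp\delta$. Define $f_0$ like $f$, but with $g_0$ in place of $g$ and $\frac\mu2\|x\|^2$ in place of $\frac\mu2\|x-x^*(\theta)\|^2$. Then $\|\nabla f-\nabla f_0\|\le17a\sqrt{\mu L}$, by Lemma 4.1(c) or, where $f$ is quadratic, by $\|x^*(\theta)\|\le a$. We may thus take $\epsilon^{-1}=1+V/(289a^2\mu L)$, which gives the second term.

The larger of the two terms is at least half their sum. ∎

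In particular, (5.3) bounds from below the worst-case cost of the accelerated method of [10] under every schedule of step sizes, momentum, truncation levels and predetermined sample sizes. A schedule that needs fewer iterations must pay for them with larger batches. For the Legendre basis with $V>0$, the theorem also replaces the rate $\delta^{-2-2/p}$ of [10] by the optimal $\delta^{-\max\{2/p,\,2+1/p\}}$.

## 6. Conclusion

For the Fourier and Legendre bases and large $n$, we determined the worst-case cost of computing $x^*(\theta)$ from Monte Carlo gradients, up to constants depending on $p$ and $d$. With one point per sample, the cost is at least linear in $\kappa$, and it is superlinear when $p\le1/2$. With exact gradients, a budget proportional to $\sqrt\kappa$ is reached by taking about $\sqrt\kappa$ steps at each sample.

The hard objectives are in general non-quadratic and have jumps in $\theta$, as the assumptions of [10] permit. Our results thus do not conflict with the speedups observed there on objectives that are smooth in $\theta$. They show that a guarantee sublinear in $\kappa$ for such methods needs a further assumption. We have not determined the cost under additional regularity of $f$ in $\theta$, for small $n$, or when the method chooses its own values of $\theta$.

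## Appendix A. Proofs for Section 3

*Proof of Lemma 3.2.* For the Fourier basis, take $\Theta_m=\Theta$ and use $B_i^2\le2^d$.

The Legendre polynomials $\ell_k$, normalised for the uniform probability on $[-1,1]$, satisfy
$$\ell_k(t)^2\le2k+1,\qquad\ell_k(t)^2\le2(1-t^2)^{-1/2}.$$
The second bound follows from Bernstein's inequality [16, Theorem 7.3.3]. The first $m$ basis functions have degree below some integer $D\le Cm^{1/d}$ in each variable. Put $\eta=1/(2dD^2)$ and $\Theta_m=[-1+\eta,1-\eta]^d$.

By the first bound and Cauchy–Schwarz, the square of a univariate polynomial of degree below $D$ is at most $D^2$ times its mean square. For $x\in L^2_{\pi,m}$, each of the $d$ sets $\{|\theta_l|>1-\eta\}$ therefore carries at most a fraction $\eta D^2=1/(2d)$ of $\|x\|_\pi^2$. This is the first condition of Assumption 3.1.

By the second bound, $B_i^2\le(2\eta^{-1/2})^d\le Cm$ on $\Theta_m$ for every $i$. Summing over $i<2^jm$ gives the second condition. ∎

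*Proof of Lemma 3.3.* We use the method of similar triangles [6] and suppress $\theta$. Start from $\Gamma_0=0$ and $y^0=z^0=x$. At step $i$, let $\eta>0$ solve $L\eta^2=\Gamma_i+\eta$, and set
$$\Gamma_{i+1}=\Gamma_i+\eta,\qquad w=\frac{\Gamma_iy^i+\eta z^i}{\Gamma_{i+1}},\qquad l(z)=f(w)+\langle\nabla f(w),z-w\rangle.$$
Let $z^{i+1}$ minimise
$$\phi(z)=\eta\,l(z)+\frac{\eta\mu}2\|z-w\|^2+\frac{1+\mu\Gamma_i}2\|z-z^i\|^2,$$
and put $y^{i+1}=(\Gamma_iy^i+\eta z^{i+1})/\Gamma_{i+1}$. Smoothness and convexity give
$$\Gamma_{i+1}f(y^{i+1})\le\Gamma_il(y^i)+\eta\,l(z^{i+1})+\tfrac12\|z^{i+1}-z^i\|^2\le\Gamma_if(y^i)+\phi(z^{i+1}).$$
Since $\phi$ is quadratic and $f$ is strongly convex,
$$\phi(z^{i+1})+\frac{1+\mu\Gamma_{i+1}}2\|z^{i+1}-x^*\|^2=\phi(x^*)\le\eta f(x^*)+\frac{1+\mu\Gamma_i}2\|z^i-x^*\|^2 .$$
Hence $\Gamma_i(f(y^i)-f(x^*))+\frac{1+\mu\Gamma_i}2\|z^i-x^*\|^2$ does not increase.

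Moreover $\sqrt{\Gamma_{i+1}}-\sqrt{\Gamma_i}\ge1/(2\sqrt L)$, so $\Gamma_K\ge K^2/(4L)$. It follows that
$$\|z^K-x^*\|^2\le(1-1/\tau)\|x-x^*\|^2.$$
Setting $G=x-z^K$ and expanding the square gives the inequality. For $K=1$ we have $\eta=1/L$ and $z^1=x-\nabla f(x)/(L+\mu)$. ∎

## Appendix B. Proofs for Section 5

*Proof of Lemma 5.1.* For given $s$ and $h\ge j$, at most $5^db^{h-j}$ nodes of depth $h$ contribute to (5.1) or its derivatives. The $\bar\xi_{\mathsf c}$ are orthonormal, so
$$\|\partial^\iota z_j(s)\|^2\le c_0^2\,\|\partial^\iota\psi\|_\infty^2\,4^{j|\iota|}\,5^d\,b^{-2pj}\sum_{h\le H}b^{-\bar p(H-h)}.$$
The last sum is bounded. This gives (a), once $c_0$ is small enough that $\sum_j\|z_j(s)\|\le1$. All coefficients in (5.1) are nonnegative, and the term $j=0$ gives (c).

If $s\in\mathsf c$ and $\mathsf c$ has depth $h$, then $\psi(2^j(s-s_{\mathsf c}))=1$ for all $j\le h$. Hence
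$$\alpha_h=c_0K^{-1/2}b^{-h/2-\bar p(H-h)/2}S_h .$$
Write $l=H-h$. Each of the $l$ terms of $S_H-S_h$ is at most $b^{l(1/2-\bar p)}S_h$, so
$$S_H\le(1+l)\,b^{l(1/2-\bar p)}S_h.\tag{B.1}$$
Consequently $\alpha_h^{-2}\le c_0^{-2}Kb^HS_H^{-2}(1+l)^2b^{-\bar pl}$. Summing over $l$ proves (b). ∎

*Proof of Lemma 5.2.* In the quadratic case $\tau\le5+4C_1$ and $Z=1$, so the first two claims hold.

Otherwise $H=0$ satisfies (5.2), and (B.1) with $h=0$ gives $b^H/S_H^2\ge c\,b^{\bar pH}$. Thus a largest $H$ exists, and $Z\le2Kb^H\le C\kappa^C$ because $K^2\le\kappa$. Maximality and $\tau\le9(\kappa-1)/K^2$ give
$$b^{H+1}\ge c\,\tau S_{H+1}^2 .$$
In particular $b^{H+1}\ge c\tau$, which settles $p>1/2$. For $p=1/2$ it also gives $S_{H+1}=H+2\ge c\log(2\tau)$. For $p<1/2$ we use $S_{H+1}^2\ge b^{(H+1)(1-2p)}$. Substituting into the display gives $b^H\ge c\,\Phi_p(\tau)$ in each case.

Rescaling by $\varrho$ preserves $\mu$ and $L$. By Lemma 4.1(a), $f(\cdot,\theta)$ has minimiser $x^*(\theta)$ and minimum $0$. It remains to bound the norm and truncation error of $x^*$.

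Let $\mathcal D=-\sum_l\partial_l^2$ for the Fourier basis, and $\mathcal D=-\sum_l\partial_l(1-\theta_l^2)\partial_l$ for the Legendre basis. Each $B_i$ is an eigenfunction of $\mathcal D$, with eigenvalue at least $c\,i^{2/d}$. Fix an integer $r>pd/2$. If $x$ is smooth and vanishes to infinite order on $\partial\Theta$, integration by parts and Parseval's identity give
$$\|R_mx\|_\pi\le Cm^{-2r/d}\|\mathcal D^rx\|_\pi .$$

In the coordinate $s$ of a cell, $\mathcal D$ is $\nu^2$ times a second-order operator whose coefficients, with all their derivatives, are bounded uniformly in $\nu$. For the grid layout this follows from $\partial_{\theta_l}=\nu\partial_{s_l}$. For the corner layout it follows from $\partial_{\theta_l}=\nu^2\partial_{s_l}$ and $1-\theta_l^2=\nu^{-2}(1-s_l)(1+\theta_l)$.

Let $x_j^*$ be defined like $x^*$, with $z_j$ in place of $z$. It is smooth and vanishes to infinite order on $\partial\Theta$. By Lemma 5.1(a),
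$$\|x_j^*\|_\pi\le C\Delta b^{-pj},\qquad\|\mathcal D^rx_j^*\|_\pi\le C\Delta b^{-pj}(2^j\nu)^{2r}.$$
Writing $y_j=b^j\nu^d/m$, we obtain
$$\|R_mx^*\|_\pi\le Cc_1Am^{-p}\sum_jy_j^{-p}\min\{1,y_j^{2r/d}\}.$$
The $y_j$ form a geometric sequence and $0<p<2r/d$, so the sum is bounded by a constant depending only on $p,d$. Also $\|x^*\|_\pi\le\Delta\le c_1A$. Taking $c_1$ small completes the proof. ∎
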